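# Dimension Reduction on the Edges of Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $n$ points of a Euclidean space be the vertices of a planar graph or, more generally, of a graph with no $K_h$ minor. We show that they can be mapped into dimension $O_{h,\varepsilon}((\log^* n)^2)$ so that the length of every edge is preserved up to a factor $1\pm\varepsilon$. The edge lengths are arbitrary, and nothing is required of nonadjacent pairs. By contrast, graphs of maximum degree three can require dimension of order $\log n$, and planar graphs can require dimension of order $\sqrt n$ when $\varepsilon=0$.

**Keywords** Johnson–Lindenstrauss lemma · Dimension reduction · Planar graphs · Excluded minors

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices, let $\psi$ map $V$ into a Euclidean space, and let $0<\varepsilon<1$. Schechtman and Shraibman [18] asked for the least $k$ for which some $f:V\to\mathbb R^k$ satisfies

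$$(1-\varepsilon)|\psi(u)-\psi(v)|\le |f(u)-f(v)|\le(1+\varepsilon)|\psi(u)-\psi(v)|\quad\text{for all }uv\in E. \tag{1}$$

We study the version in which nonadjacent pairs are unconstrained, and write $k_\varepsilon(G)$ for the least $k$ that works for every $\psi$.

The Johnson–Lindenstrauss lemma [11] gives $k_\varepsilon(G)=O(\varepsilon^{-2}\log n)$, which is sharp for complete graphs unless $\varepsilon$ is very small [14]. The hope that a small set of distances is cheaper to preserve goes back to Abraham, Bartal and Neiman [1]. Sparsity alone does not help. Dimension $\Omega(\log n)$ may be needed for the graph of three nearest neighbors [18], and Jain and Tu [10] recently proved the same for graphs of maximum degree three.

On the positive side, graphs of treewidth $w$ can be realized exactly in $\mathbb R^w$ [5, 10]. This does not extend to planar graphs: Fiorini, Huynh, Joret and Muller [7] showed that an exact realization of a triangular grid may need dimension $\Omega(\sqrt n)$. As far as we know, no bound of the form $o(\log n)$ was known for planar graphs with arbitrary edge lengths, even with a large constant distortion.

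Our main result, Theorem 11, is that

$$k_\varepsilon(G)\le K(h,\varepsilon)\,(\log^* n)^2\qquad\text{whenever $G$ has no $K_h$ minor.}$$

Here $\log^* n$ is the number of times one must apply $\log_2$ to bring $n\ge2$ down to at most $1$. In fact $n$ may be replaced by the number of dyadic intervals that contain an edge length. In that form the hypothesis is also necessary; see Corollary 14. The constant $K$ comes from Ramsey's theorem, and we do not estimate it. We do not know whether the dependence on $n$ can be removed altogether.

Edges of comparable lengths can be preserved in bounded dimension (Sect. 4). The difficulty is to treat many scales in the same coordinates. Following Nash [17], and Tao [21] in the context of metric embeddings, we work from large scales to small ones and add each new piece orthogonally to the derivative of the map built so far. Left alone, that derivative soon has full rank and there is no room to continue.

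Theorem 3 makes room again. It says that on a minor-free graph, a locally nonexpanding map is uniformly close to a map that locally resembles a linear contraction of bounded rank. The rank does not depend on the accuracy $\theta$, and the operation uses up only $O(\log^2(1/\theta))$ dyadic scales. A problem with $\nu$ scales thereby reduces to problems with $(\log\nu)^3$ scales, and iteration produces the $\log^*$. This theorem, which may be useful elsewhere, is proved in Sect. 3. The covers it needs are known in essence and are set up in Sect. 2.

## 2 Covers of Minor-Free Graphs

Until Sect. 6, $h\ge4$ is fixed, $G=(V,E)$ is a finite graph with no $K_h$ minor, and $\psi$ maps $V$ into a Euclidean space $H$. All maps on $V$ take values in finite-dimensional Euclidean spaces. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $h$, never on $|V|$ or on a dimension. We put $M=2^h$.

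For a pair $u,v$ we write $\Delta f=f(u)-f(v)$. An inequality involving $\Delta$ holds *on $P$* if it holds for all $u,v\in P$.

A set $P\subset V$ is *$r$-small* if $G[P]$ is connected and $\operatorname{diam}\psi(P)\le r$. An *$r$-step* is a path that is either a single edge or $r$-small. Subpaths of steps are steps. Let $\rho(u,v)$ be the least number of $r$-steps that form a walk from $u$ to $v$.

The first lemma is the Klein–Plotkin–Rao decomposition [13] in the setting of region intersection graphs, for which see Lee [16] and [2, Theorem 5.2]. We prove the form that we need.

**Lemma 1** *For every $r>0$ and every integer $N\ge1$ there are $M$ partitions of $V$ into parts of $\rho$-diameter at most $CN$, such that every $\rho$-ball of radius $N$ lies in a part of one of them.*

*Proof* Let $\rho_W$ be the distance defined by steps inside $W$, and let $D=4N+2$. To *chop* a connected set $W$ with shift $\sigma\in\{0,D/2\}$, fix a root $x\in W$ and call $\rho_W(x,v)$ the level of $v$. Split $W$ according to the intervals $\sigma+zD+[0,D)$, $z\in\mathbb Z$, that contain the levels, and pass to connected components.

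Start with the components of $G$ and chop for $h$ rounds. The $2^h$ sequences of shifts give the partitions. If a ball of radius $N$ lies in $W$, its levels lie among $D/2$ consecutive integers, so one of the two shifts leaves it whole.

To bound the diameters, let $W_1\supset\dots\supset W_{h+1}$ be successive parts, where $W_{i+1}$ has levels in $[a_i,a_i+D)$ in round $i$. Since $W_{h+1}$ is connected, it suffices to rule out vertices $v_1,\dots,v_h\in W_{h+1}$ at mutual $\rho$-distances greater than $8hD$. Suppose they exist. Then $a_i>3D$ for all $i$.

For $i=h+1,h,\dots,1$ we construct disjoint connected subsets $B_1,\dots,B_h,S_i,\dots,S_h$ of $W_i$ such that:

- every $B_t$ is adjacent to each of $S_i,\dots,S_h$;
- $B_t$ lies within $\rho$-distance $4D(h+1-i)$ of $v_t$;
- some $w_t\in B_t$ has $\rho_{W_i}$-distance greater than $D$ from $S_i\cup\dots\cup S_h$.

Start with $B_t=\{v_t\}$. To pass from $i+1$ to $i$, let $S_i$ be the connected set of vertices of level at most $a_i-2D-2$ in round $i$. Levels of adjacent vertices differ by at most one, and along a shortest walk to the root they never exceed the initial level.

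Follow a shortest walk from $w_t$ to the root until it first reaches level $a_i-1$. This takes at most $D$ steps and stays in $W_{i+1}$ before its last vertex, so it misses $S_{i+1},\dots,S_h$. From there follow a new shortest walk to the root, stopping just before $S_i$. This takes at most $2D+1$ steps and avoids $W_{i+1}$. Add both walks to $B_t$, and let the new $w_t$ be a vertex of level $a_i-D-1$ on the second one. The three conditions hold, and the second keeps the $B_t$ disjoint.

At $i=1$ we have a $K_{h,h}$ minor, hence a $K_h$ minor. □

**Lemma 2** *Let $r>0$, let $N\ge1$ be an integer, and call every $r$-small set and every edge a* link. *There are $M$ partitions of $V$, whose parts we call* clusters, *and a function $\varphi_a:V\to[0,1]$ for each cluster $a$, such that:*

(a) *every $v$ has $\varphi_a(v)=1$ for some $a$;*

(b) *if $\varphi_a$ is nonzero somewhere on a link, then $a$ contains the link;*

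(c) *$|\Delta\varphi_a|\le|\Delta\psi|/(Nr)$ on every link;*

(d) *any two vertices of a cluster are joined by a walk of at most $CN$ $(3r)$-steps.*

*Proof* Consider chains $u=x_0,\dots,x_p=v$ in which consecutive vertices lie in a common link. Let $d(u,v)$ be the least cost $\sum_i\min(|\psi(x_i)-\psi(x_{i+1})|,r)$ of such a chain. Define $\rho$ by means of $(3r)$-steps.

Split an optimal chain greedily into groups, each consisting of a maximal run of total cost less than $r$ and the next link, if there is one. The union of the links in a run is $3r$-small. A complete group thus takes two steps and costs at least $r$. Hence $\rho\le 2d/r+1$.

Apply Lemma 1 with $3r$ and $2N+3$, and put

$$\varphi_a(v)=\min\Bigl\{1,\frac{(d(v,V\setminus a)-r)_+}{Nr}\Bigr\}.$$

If the $\rho$-ball of radius $2N+3$ around $v$ lies in $a$, then $d(v,V\setminus a)\ge(N+1)r$. This gives (a). Properties (b) and (c) hold because $d(u,v)\le\min(|\Delta\psi|,r)$ on a link, and (d) comes from Lemma 1. □

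A cluster as in (b) is *active* on the link. At most one cluster of each partition is active on a given link. We normalize the functions in two ways:

$$w_a=\frac{\varphi_a}{\sum_b\varphi_b},\qquad \chi_a=\frac{\varphi_a}{(\sum_b\varphi_b^2)^{1/2}}.$$

By (a)–(c), on every link

$$\sum_a\bigl(|\Delta\varphi_a|+|\Delta w_a|+|\Delta\chi_a|\bigr)\le \frac{C|\Delta\psi|}{Nr}. \tag{2}$$

By a *cover at scale $r$* we mean the result of deleting all edges longer than $cr$ and applying Lemma 2 with $cr$ and $N=1$. By (d), each cluster $a$ then lies in an $r$-small set $P_a$. Property (b), and (2) with $N=1$, hold on $cr$-small sets.

## 3 The Local Rank of Short Maps

A map $f$ on $V$ is *$r$-short* if $|\Delta f|\le|\Delta\psi|$ on every $r$-small set. It is *$(\theta,r)$-linear* if for every $r$-small set $P$ there is a linear map $T$ with

$$|\Delta f-T\Delta\psi|\le\theta|\Delta\psi|\quad\text{on }P.$$

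We call $T$ a *derivative* of $f$ on $P$. To say that the derivatives have some property means that they can be chosen to have it.

We always assume $0<\theta<c$. We write $\omega(\theta)=\exp(-C\log^2(1/\theta))$, where $C$ may grow from one statement to the next.

**Theorem 3** *There is $q=q(h)$ with the following property. For every $r$-short map $f$ there is a $(\theta,\omega(\theta)r)$-linear map $f'$ into the same space, with $|f'-f|\le\theta r$, whose derivatives have norm at most $1$ and rank at most $q$.*

We deduce it from the special case $f=\psi$.

**Theorem 4** *There is $j=j(h)$ such that for every $r>0$ there is a $(\theta,\omega(\theta)r)$-linear map $\psi':V\to H$, with $|\psi'-\psi|\le\theta r$, whose derivatives have norm at most $1$ and rank less than $j$.*

*Remark 5* A partition of unity gives bounded rank with derivatives of norm $C$ (Lemma 7). We need norm $1$, since the theorem will be applied an unbounded number of times. Perturbations that lower the dimension while keeping the Lipschitz constant appear, for purely unrectifiable spaces, in the work of Bate [4]. The use of determinants in Lemma 8 was suggested by Serre's work on divergence-free positive tensors [20].

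The proofs rest on three lemmas.

**Lemma 6** *Let $f$ be a map on $V$, let $\mathcal M$ be a set of linear maps of norm at most $L$, where $L\ge1$, and let $r'\le\theta r/L$. Suppose that on every $r$-small set $P$ there is a map $f_P$ with $|f_P-f|\le\theta r$ that is $(\theta,r')$-linear on $G[P]$, with derivatives in $\mathcal M$. Then there is a $(C\theta,r')$-linear map $f'$ on $V$, with $|f'-f|\le\theta r$, whose derivatives are convex combinations of at most $M$ members of $\mathcal M$.*

*Proof* Take a cover at scale $r$, write $f_a=f_{P_a}$, and put $f'=\sum_aw_af_a$. Let $P$ be $r'$-small and fix $v_0\in P$. Every active cluster $a$ contains $P$, so $f_a$ has a derivative $T_a\in\mathcal M$ on $P$. For $u,v\in P$,

$$\Delta f'=\sum_aw_a(u)\Delta f_a+\sum_a\Delta w_a\,\bigl(f_a(v)-f(v)\bigr).$$

By (2), the second sum has norm at most $C\theta|\Delta\psi|$. The first differs from $\sum_aw_a(v_0)T_a\Delta\psi$ by at most $(\theta+CLr'/r)|\Delta\psi|$. □

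**Lemma 7** *For every $r>0$ there is a $(\theta,\theta^4r)$-linear map $p:V\to H$, with $|p-\psi|\le r$, whose derivatives have rank at most $M$ and norm at most $C_0=C_0(h)$.*

*Proof* Assume $r=1$ and take a cover at scale $1$. Fix a vertex $v_a$ in each cluster. If $a$ is the cluster of the $i$th partition that contains $v$, put $\varphi_i(v)=\varphi_a(v)$ and $x_i(v)=\psi(v_a)$.

On a $c$-small set, $\varphi_i$ is a $C$-Lipschitz function of $\psi$. Extend this function to $H$. By Lasry–Lions regularization [15], the extension is within $c\theta$ of a $C$-Lipschitz function with $(C/\theta)$-Lipschitz gradient. Composed with $\psi$, the latter is $(\theta,\theta^3)$-linear. Lemma 6 now gives a $(C\theta,\theta^3)$-linear function $\varphi_i'$ on $V$, with $|\varphi_i'-\varphi_i|\le\theta$ and derivatives of norm at most $C$.

Fix a smooth $b:\mathbb R\to[0,1]$ that equals $0$ below $1/3$ and $1$ above $2/3$. Put

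$$\mu_i=\frac{b(\varphi_i')}{\sum_l b(\varphi_l')},\qquad p=\sum_{i=1}^M\mu_ix_i .$$

The denominator is at least $1$, and $|p-\psi|\le1$. By Taylor's formula, each $\mu_i$ is $(C\theta,\theta^3)$-linear with derivatives of norm at most $C$.

Let $P$ be $\theta^3$-small and fix $v_0\in P$. If $\mu_i$ is nonzero somewhere on $P$, then so is $\varphi_i$, and $x_i$ is constant on $P$. Summing over these $i$, we have $\Delta p=\sum_i\Delta\mu_i\,(x_i-\psi(v_0))$, where $|x_i-\psi(v_0)|\le1$. So $p$ is $(C\theta,\theta^3)$-linear with derivatives of the required kind. Replace $\theta$ by $\theta/C$. □

For a linear map $T$ on $H$, let $Q_T=(T+T^*)/2$. We write $Q_T|_U$ for the restriction of this quadratic form to a subspace $U$.

**Lemma 8** *There is $j=j(h)$ such that for every $r>0$ there is a $(\theta,\omega(\theta)r)$-linear map $X:V\to H$, with $|X-\psi|\le\theta r$, whose derivatives $T$ satisfy*

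$$\|T\|\le2\theta^{-j},\qquad Q_T>0,\qquad \operatorname{tr}(Q_T|_U)\ge j/\theta\quad\text{whenever }\dim U=j .$$

*Proof* Let $\gamma=1/(2+2C_0)$ and choose $j$ with $(1+\gamma)^{j-M}2^{-M}\ge2$. Let $\mathcal M_i$ be the set of all $T$ such that

$$\|T\|\le2^i,\qquad Q_T>0,\qquad\det(Q_T|_U)\ge2^i\quad\text{whenever }\dim U=j.$$

This set is convex, because $\log\det$ is concave. We construct $(\theta_i,r_i)$-linear maps $X_i$ with derivatives in $\mathcal M_i$. We start from $X_0=\psi$ and $r_0=r$, and choose $\theta_0$ at the end.

Let $P$ be $r_i$-small, let $T\in\mathcal M_i$ be a derivative of $X_i$ on $P$, and put $Q=Q_T$ and $\eta_i=2^{-i}\theta_i$. Apply Lemma 7 to the graph $G[P]$ and the *new configuration* $z=Q^{1/2}\psi$, with radius $\eta_ir_i$ and accuracy $\eta_i$. With the resulting map $p$, put

$$X_P=X_i+\gamma Q^{1/2}(z-p).$$

Then $|X_P-X_i|\le\theta_ir_i$. Let $r_{i+1}=\eta_i^6r_i$. A subset of $P$ that is $r_{i+1}$-small for $\psi$ is $\eta_i^5r_i$-small for $z$. Hence $X_P$ is $(2\theta_i,r_{i+1})$-linear, with derivatives

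$$T'=T+\gamma Q^{1/2}(\mathrm{Id}-J)Q^{1/2},\qquad \|J\|\le C_0,\quad\operatorname{rank}J\le M.$$

Since $\|\gamma(\mathrm{Id}-J)\|\le1/2$, we have $\|T'\|\le2^{i+1}$ and $Q_{T'}\ge Q/2$. On the kernel of $JQ^{1/2}$, which has codimension at most $M$, the form $Q_{T'}$ equals $(1+\gamma)Q$. So on any $j$-dimensional subspace, at least $j-M$ eigenvalues of $Q_{T'}$ relative to $Q$ are at least $1+\gamma$, and the others are at least $1/2$. The determinant therefore at least doubles, and $T'\in\mathcal M_{i+1}$.

Lemma 6 gives a $(\theta_{i+1},r_{i+1})$-linear map $X_{i+1}$ within $2\theta_ir_i$ of $X_i$, with derivatives in $\mathcal M_{i+1}$. Here $\theta_{i+1}=C_1\theta_i$ for a constant $C_1\ge3$.

Stop at $m=\lceil j\log_2(1/\theta)\rceil$, with $\theta_0$ chosen so that $\theta_m=\theta$. The total displacement is at most $\theta r$. Every $\eta_i$ is at least $\theta^C$, so $r_m\ge\omega(\theta)r$. The bound on the trace follows from the bound on the determinant by the arithmetic–geometric mean inequality. □

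*Proof of Theorem 4* We may assume $\dim H\ge j$. Put $\lambda=\theta^{2j}/9$ and $t=\lceil\sqrt\theta/\lambda\rceil$, so that $\sqrt\theta\le t\lambda\le2\sqrt\theta$. Define

$$\psi_0=\psi,\qquad\psi_{l+1}=\psi_l-\lambda(X_l-\psi_l),$$

where $X_l$ is given by Lemma 8 for the configuration $\psi_l$. Then $|\psi_t-\psi|\le\theta r$.

For $T$ as in Lemma 8, let $S=\mathrm{Id}-\lambda(T-\mathrm{Id})$. Since $\lambda\|T-\mathrm{Id}\|^2\le1$,

$$S^*S-\mathrm{Id}\le3\lambda\,\mathrm{Id}-2\lambda Q_T .$$

Thus $\|S\|\le1+2\lambda$, and for $\dim U=j$,

$$\det(S^*S|_U)\le\exp\operatorname{tr}\bigl((S^*S-\mathrm{Id})|_U\bigr)\le e^{-\lambda j/\theta}. \tag{3}$$

Let $P$ be $(\omega(\theta)r/2)$-small for $\psi$. We claim that $|\Delta\psi_l|\le(1+3\lambda)^l|\Delta\psi|\le2|\Delta\psi|$ on $P$ for $l\le t$. Indeed, if this holds for $l$, then $P$ is $\omega(\theta)r$-small for $\psi_l$. So there is a map $S_l$ of the above form with

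$$|\Delta\psi_{l+1}-S_l\Delta\psi_l|\le\lambda\theta|\Delta\psi_l|\quad\text{on }P,$$

which gives the claim for $l+1$.

Let $\bar S=S_{t-1}\cdots S_0$. Summing the errors gives $|\Delta\psi_t-\bar S\Delta\psi|\le4t\lambda\theta|\Delta\psi|$ on $P$. We have $\|\bar S\|\le e^{4\sqrt\theta}$. By (3), $\bar S$ multiplies $j$-dimensional volumes by at most $e^{-j/(2\sqrt\theta)}$, so its $j$th singular value is at most $e^{-1/(2\sqrt\theta)}\le2\sqrt\theta$.

Hence $\bar S$ is within $C\sqrt\theta$ of a map of norm at most $1$ and rank less than $j$. Take $\psi'=\psi_t$ and replace $\theta$ by $c\theta^2$. □

*Proof of Theorem 3* Take $\psi'$ from Theorem 4 and put $r_1=\omega(\theta)r$. Let $P$ be $r$-small. By Kirszbraun's theorem [12], $f=F\circ\psi$ on $P$ for some $1$-Lipschitz map $F$ defined on all of $H$.

Let $P'\subset P$ be $r_1$-small, let $T$ be the derivative of $\psi'$ on $P'$, and fix $v_0\in P'$. On $P'$, the map $\Lambda(v)=\psi'(v_0)+T(\psi(v)-\psi(v_0))$ is within $\theta r_1$ of $\psi'$. It takes values in an affine subspace of dimension less than $j$. Mollify $F$ on this subspace at radius $\theta r_1$. The result $\tilde F$ is $1$-Lipschitz, and its derivative is $C/(\theta r_1)$-Lipschitz. So $\tilde F\circ\Lambda$ is within $2\theta r_1$ of $F\circ\psi'$ on $P'$ and is $(C\theta,\theta^2r_1)$-linear, with derivatives of norm at most $1$ and rank less than $j$.

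Apply Lemma 6 to $F\circ\psi'$ on $G[P]$, at scale $r_1$. It gives a map $f_P$ within $C\theta r$ of $f$ on $P$. Apply Lemma 6 again, to $f$ on $G$ at scale $r$. We get a $(C\theta,\theta^2r_1)$-linear map within $C\theta r$ of $f$, whose derivatives have norm at most $1$ and rank at most $q=M^2j$. Replace $\theta$ by $\theta/C$. □

## 4 Preserving Edges of Comparable Lengths

Let $A\ge1$. A finite nonempty set $I\subset(0,\infty)$ of scales is *$(k,\delta,A)$-good* if for every graph $G$ with no $K_h$ minor and every $\psi$ there is $f:V\to\mathbb R^k$ such that:

(i) $|f|\le A\max I$;

(ii) $f$ is $(\min I/A)$-short;

(iii) $|\Delta f|^2\ge|\Delta\psi|^2-\delta s^2$ for every $s\in I$ and every edge with $|\Delta\psi|\le s$.

Note that changing $|\Delta f|$ by at most $\theta s$ increases the $\delta$ in (iii) by at most $2\theta$.

**Proposition 9** *For every $\delta>0$ there is $A=A(h,\delta)$ with the following property. For every $B\ge1$ there is $k=k(h,\delta,B)$ such that every $I$ with $\max I\le B\min I$ is $(k,\delta,A)$-good.*

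It will be important that $A$ does not depend on $B$. The proof alternates between passing to a cluster and removing a neighborhood of a few walks, as in the splitter game [9] and the Baker game [6]. The next lemma shows that this process stops.

**Lemma 10** *For every sequence $L_1,L_2,\dots$ of positive integers there is $p$, depending only on the sequence and on $h$, such that the following do not exist for any $G$, $\psi$ and $r>0$: sets $W_1\supset\dots\supset W_p$, vertices $v_i\in W_i$, and walks $P_{ji}$ from $v_j$ to $v_i$ in $G[W_j]$, for $j\le i$, where $P_{ji}$ consists of at most $L_j$ $r$-steps and*

$$\operatorname{dist}\bigl(\psi(W_{i+1}),\psi(P_{ji})\bigr)>4r\qquad(j\le i<p). \tag{4}$$

*Proof* Suppose that such systems exist for all $p$. Break $P_{ji}$ into $r$-small *pieces* $X(j,l,i)$, $0\le l\le2L_j+1$, starting with $\{v_i\}$ and ending with $\{v_j\}$. A step that is a single edge gives two singletons, and pieces may be repeated. Consecutive pieces meet or are adjacent. Call two pieces *near* if the distance between their images is at most $r$.

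Record which pairs of pieces meet and which are near. By König's lemma there is such a pattern on infinitely many indices, every initial part of which occurs in some system.

We select indices using Ramsey's theorem. Start with $J=\mathbb N$ and do the following for $a=1,\dots,h$.

1. Remove the least element $j_a$ of $J$.
2. Pass to an infinite subset of $J$ on which, for each $l$, the pieces $X(j_a,l,i)$ are either pairwise near or pairwise not near.
3. Remove the least element $i_a$ of $J$.

Thus $j_1<i_1<j_2<\dots<i_h$. Call the pairs $\kappa=(j_a,l)$ *types*. Pass to a further infinite subset on which, for any types $\kappa,\kappa'$, whether $X(\kappa,i)$ meets $X(\kappa',i')$ is the same for all $i<i'$. Finally keep only $h+2$ elements of $J$, let $J^\circ$ be the $h$ middle ones, and take a system that realizes the pattern up to $\max J$.

A type $\kappa=(j_a,l)$ is a *hub* if $X(\kappa,i)$ meets $X(\kappa',i')$ for some type $\kappa'$ and some $i\ne i'$ in $J$. In that case all the $X(\kappa,i)$, $i\in J^\circ$, meet a single piece $Y_\kappa$ whose last index is $\min J$ or $\max J$. They are therefore pairwise near, and hence near $X(\kappa,i_a)$. Put

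$$K_\kappa=Y_\kappa\cup\bigcup_{i\in J^\circ}X(\kappa,i).$$

Every point of $\psi(K_\kappa)$ is within $3r$ of $\psi(P_{j_ai_a})$ and within $r$ of $\psi(W_{j_a})$. By (4), hubs with different values of $a$ have disjoint sets $K_\kappa$.

By (4) again, $(j_a,0)$ is not a hub, whereas $(j_a,2L_{j_a}+1)$ is one. Let $\kappa_a=(j_a,l_a)$ be the hub with the least $l_a$. For $i\in J^\circ$ put

$$B_i=\bigcup_{a\le h}\ \bigcup_{l<l_a}X(j_a,l,i).$$

This set is connected. It misses every piece $X(\kappa,i')$ with $i'\in J\setminus\{i\}$, so it misses the other $B_{i'}$ and all the $Y_{\kappa_a}$. The connected piece $X(\kappa_a,i)$ meets $Y_{\kappa_a}$, meets or is adjacent to $B_i$, and misses the other $B_{i'}$. So the component of $K_{\kappa_a}\setminus\bigcup_iB_i$ that contains $Y_{\kappa_a}$ is adjacent to every $B_i$. These $h$ components and the sets $B_i$ form a $K_{h,h}$ minor, a contradiction. □

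Here and in Sect. 5 we use Schoenberg's Gaussian transform [19], whose combination with partitions comes from [3, 8]. For $R>0$ there is a map $\Theta_R$ from $H$ into the sphere of radius $R$ in a Hilbert space with $|\Theta_Rx-\Theta_Ry|^2=2R^2(1-e^{-|x-y|^2/2R^2})$. In particular,

$$|x-y|^2-\frac{|x-y|^4}{4R^2}\le|\Theta_Rx-\Theta_Ry|^2\le|x-y|^2. \tag{5}$$

*Proof of Proposition 9* We may assume that $\delta$ is small and $\min I=1$, and it suffices to obtain the error $C\delta$. Put $R=\max I/\delta$. By (5) we may replace $\psi$ by $\Theta_R\circ\psi$, and so assume $|\psi|\le R$. Set

$$\tau=\delta e^{-1/\delta^2},\qquad r=\tau/40,\qquad N_i=\lceil2^iB/(\delta^2r)\rceil .$$

Let $\alpha(t)$ equal $0$ for $t\le\tau$, $\delta^2\log(t/\tau)$ for $\tau\le t\le\delta$, and $1$ for $t\ge\delta$.

*The tree.* Each node is a set $a\subset V$ together with a subspace $U_a\subset H$. The root is $V$ with the subspace $\{0\}$. For a node $a$ at depth $i$, put

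$$t_a(v)=\operatorname{dist}(\psi(v),U_a),\qquad W_a=\{v\in a:t_a(v)>\tau/2\}.$$

If $W_a$ is nonempty, apply Lemma 2 to $G[W_a]$ with $r$ and $N_i$. The clusters are the children of $a$.

In each child $b$ choose a vertex $v_b$. For each nonroot node $e$ on the path from the root to $b$, including $b$ itself, both $v_e$ and $v_b$ lie in the cluster $e$. Join them by the walk that Lemma 2(d) provides for $e$. Let $U_b$ be spanned by $U_a$, $\psi(v_b)$ and the images of the endpoints of all steps of these walks.

The images of the walks lie within $3r$ of $U_b$, while $\psi(W_b)$ is at distance more than $20r$ from $U_b$. Lemma 10, applied with $3r$, therefore bounds the depth of the tree in terms of $h,\delta,B$. Consequently all the $U_a$ have dimension at most some $d=d(h,\delta,B)$.

*The map.* If $b$ is a child of $a$, let $\Pi_b$ be the orthogonal projection onto $U_b\ominus U_a$, and identify this space with a subspace of $\mathbb R^d$. Put $x_b(v)=\alpha(t_a(v))\,\Pi_b\psi(v)$ for $v\in V$.

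We define maps $f_a$ on $a$ from the leaves upwards. Off $W_a$ put $f_a=0$. For $v\in W_a$ put

$$f_a(v)=\bigoplus_b\chi_b(v)\bigl(x_b(v),f_b(v)\bigr).$$

There is one summand for each of the $M$ partitions, $b$ being its cluster that contains $v$. All clusters of one partition use the same coordinates. So the root map $f$ takes values in a space whose dimension is bounded in terms of $h,\delta,B$. By induction, $|f_a(v)|$ and $|(x_b(v),f_b(v))|$ are at most $t_a(v)\le R$, and $f_a(v)=0$ if $t_a(v)\le\tau$.

*Comparison with a branch.* Let $u,v$ lie in a link contained in a node $a$ of depth $i$. We claim that there is a random downward path $a=a_0,a_1,\dots,a_p$, with $t_{a_p}(u),t_{a_p}(v)\le\tau$, such that

$$\Bigl|\,|\Delta f_a|-\Bigl(\mathbb E\sum_{l=1}^p|\Delta x_{a_l}|^2\Bigr)^{1/2}\Bigr|\le C2^{-i}\delta|\Delta\psi| . \tag{6}$$

Suppose first that one of the two vertices, say $v$, has $t_a(v)\le\tau$. Then $f_a(v)=0$, and $x_b(v)=0$ for all descendants $b$. Descend, choosing each child $b$ with probability $\chi_b(u)^2$, until $t(u)\le\tau$. The left side of (6) is then zero.

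Otherwise the link lies in $W_a$, and every child active on it contains it. By (2), $|\Delta f_a|$ differs from

$$\Bigl(\sum_b\chi_b(u)^2\bigl(|\Delta x_b|^2+|\Delta f_b|^2\bigr)\Bigr)^{1/2}$$

by at most $CR|\Delta\psi|/(N_ir)\le C2^{-i}\delta|\Delta\psi|$. Choose $b$ with probability $\chi_b(u)^2$ and continue by induction. By Minkowski's inequality the errors add, and they form a geometric series. This proves (6).

*A single branch.* Fix a path $a_0,\dots,a_p$ from the root. For $x\in H$ write $t_l=\operatorname{dist}(x,U_{a_l})$ and

$$\Gamma(x)=\sum_{l=1}^p\alpha(t_{l-1})\Pi_{a_l}x.$$

The sum in (6) equals $|\Gamma(\psi(u))-\Gamma(\psi(v))|^2$. The map $\Gamma$ is locally Lipschitz. Almost everywhere, its derivative is the contraction $\sum_l\alpha(t_{l-1})\Pi_{a_l}$ plus a map whose squared norm is at most

$$\sum_l\alpha'(t_{l-1})^2(t_{l-1}^2-t_l^2)=\delta^4\sum_{\tau<t_{l-1}<\delta}\Bigl(1-\frac{t_l^2}{t_{l-1}^2}\Bigr)\le\delta^4\Bigl(2\log\frac\delta\tau+1\Bigr)\le3\delta^2 .$$

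Here we bounded the last term by $1$ and the others by $2\log(t_{l-1}/t_l)$. So $\Gamma$ is $(1+2\delta)$-Lipschitz. Also $|\Gamma(x)-x|\le\delta$ when $t_p\le\tau$, since the components with $t_{l-1}\ge\delta$ are unchanged and the rest have total norm less than $\delta$.

With (6) this gives, on every link,

$$(1-C\delta)|\Delta\psi|-2\delta\le|\Delta f|\le(1+C\delta)|\Delta\psi| .$$

Hence $f/(1+C\delta)$ satisfies (i)–(iii) with $A=1/r$ and error $C\delta$. □

## 5 Preserving All the Edges

We can now prove the main result.

**Theorem 11** *For every $h$ and $0<\varepsilon<1$ there is $K=K(h,\varepsilon)$ with the following property. Let $G=(V,E)$ be a finite graph with no $K_h$ minor, and let $\psi$ map $V$ into a Euclidean space. Suppose that the nonzero edge lengths lie in at most $\nu$ of the intervals $(2^{t-1},2^t]$, $t\in\mathbb Z$, where $\nu\ge2$. Then there is $f:V\to\mathbb R^k$, with $k\le K(\log^*\nu)^2$, such that*

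$$(1-\varepsilon)|\psi(u)-\psi(v)|\le|f(u)-f(v)|\le|\psi(u)-\psi(v)|\quad\text{for all }uv\in E .$$

*In particular, $k_\varepsilon(G)=O_{h,\varepsilon}((\log^*n)^2)$ when $G$ has $n\ge2$ vertices.*

The last assertion follows by taking $\nu=n^2$. We need two more lemmas. Put $\ell=2^MMq$, with $q$ from Theorem 3.

**Lemma 12** *Let $\varphi_a$ be as in Lemma 2, and assign to each cluster a subspace $U_a\subset\mathbb R^k\oplus\mathbb R^\ell$ of dimension at most $q$. There are linear isometries $O_v:\mathbb R^k\to\mathbb R^k\oplus\mathbb R^\ell$, $v\in V$, such that the range of $O_v$ is orthogonal to $U_a$ whenever $\varphi_a(v)=1$, and $\|O_u-O_v\|\le C\sum_a|\Delta\varphi_a|$.*

*Proof* Let $\sigma$ be a nonempty set of at most $M$ clusters. Let $K_\sigma$ and $K_\sigma'$ be the projections of $\sum_{a\in\sigma}U_a$ to $\mathbb R^k$ and $\mathbb R^\ell$, and let $\Pi_\sigma$ be the orthogonal projection onto $K_\sigma$.

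By induction on $|\sigma|$, choose a linear isometry $J_\sigma:K_\sigma\to\mathbb R^\ell$ whose range is orthogonal to $K_\sigma'$ and to the ranges of all $J_{\sigma'}$ with $\emptyset\ne\sigma'\subsetneq\sigma$. This is possible because these spaces span at most $(2^M-1)Mq$ dimensions. Then

$$E_\sigma x=(x-\Pi_\sigma x,\ J_\sigma\Pi_\sigma x)$$

is an isometry whose range is orthogonal to $U_a$ for every $a\in\sigma$.

Let $\sigma(v,t)=\{a:\varphi_a(v)>t\}$ and $L_v=\int_0^1E_{\sigma(v,t)}\,dt$. The range of $L_v$ is orthogonal to $U_a$ if $\varphi_a(v)=1$, and $\|L_u-L_v\|\le2\sum_a|\Delta\varphi_a|$.

The integral is a convex combination $\sum\lambda_\sigma E_\sigma$ over a chain of at most $M$ sets. Since $x=\sum\lambda_\sigma(x-\Pi_\sigma x)+\sum\lambda_\sigma\Pi_\sigma x$, the Cauchy–Schwarz inequality gives

$$|L_vx|^2=\Bigl|\sum\lambda_\sigma(x-\Pi_\sigma x)\Bigr|^2+\sum\lambda_\sigma^2|\Pi_\sigma x|^2\ge\frac{|x|^2}{M+1}.$$

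Take $O_v=L_v(L_v^*L_v)^{-1/2}$. By the binomial series, the inverse square root is $C$-Lipschitz in operator norm on symmetric matrices with spectrum in $[1/(M+1),1]$. □

The next lemma joins any number of good sets at the cost of only $\ell$ further dimensions. Their errors $\delta$ do not add up, because the missing length is recomputed before each set is treated.

**Lemma 13** *Let $I_1,\dots,I_m$ be $(k,\delta,A)$-good, and suppose that*

$$\max I_{i+1}\le A^{-2}\omega(\theta)\min I_i\qquad(1\le i<m).$$

*Then their union is $(k+\ell,\ \delta+Cm\theta,\ 2A)$-good.*

*Proof* Fix $G$ and $\psi$, and start with the map provided for $I_1$, regarded as a map into $\mathbb R^{k+\ell}$. Suppose that $f:V\to\mathbb R^{k+\ell}$ is $r$-short, where $r=\min I_i/A$, and satisfies (iii) for $I_1\cup\dots\cup I_i$ with an error $\delta'\ge\delta$. We show how to include $I_{i+1}$.

Theorem 3 gives a $(\theta,r_1)$-linear map $f'$ within $\theta r$ of $f$. We take the constant in the $\omega$ of the present lemma so large that

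$$A\max I_{i+1}\le\theta^2r_1. \tag{7}$$

Take a cover at scale $r_1$. Let $T_a$ be the derivative of $f'$ on $P_a$, which has norm at most $1$ and rank at most $q$. Put

$$D_a=(\mathrm{Id}-T_a^*T_a)^{1/2},\qquad y(v)=\bigoplus_a\chi_a(v)\,\Theta_{\theta r_1}\bigl(D_a\psi(v)\bigr),$$

with one summand for every cluster.

Let $P$ be $\theta^2r_1$-small. For every active cluster $a$ we have $P\subset P_a$. So on $P$, the quantity $|D_a\Delta\psi|^2=|\Delta\psi|^2-|T_a\Delta\psi|^2$ is within $3\theta|\Delta\psi|^2$ of $|\Delta\psi|^2-|\Delta f'|^2$. By (2), replacing $\chi_a(v)$ by $\chi_a(u)$ changes $\Delta y$ by at most $C\theta|\Delta\psi|$. Together with (5) and $\sum_a\chi_a^2=1$, this gives

$$\bigl|\,|\Delta f'|^2+|\Delta y|^2-|\Delta\psi|^2\bigr|\le C\theta|\Delta\psi|^2\quad\text{on }P. \tag{8}$$

After dividing $y$ by $1+C\theta$ we still have (8), and also $|\Delta y|\le|\Delta\psi|$ on every such $P$.

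Now use the goodness of $I_{i+1}$ for the graph $G$ and the *configuration $y$*. It gives $g:V\to\mathbb R^k$, and $|g|\le\theta^2r_1$ by (7). Apply Lemma 12 to the ranges of the $T_a$, and put

$$f''(v)=f'(v)+O_vg(v).$$

On $P$ we have $\Delta f''=\Delta f'+O_u\Delta g+(O_u-O_v)g(v)$, and the last term has norm at most $C\theta|\Delta\psi|$. Choose $a$ with $\varphi_a(u)=1$. Then $O_u\Delta g$ is orthogonal to $T_a\Delta\psi$, which is within $\theta|\Delta\psi|$ of $\Delta f'$. Hence

$$\Bigl|\,|\Delta f''|-\bigl(|\Delta f'|^2+|\Delta g|^2\bigr)^{1/2}\Bigr|\le C\theta|\Delta\psi|\quad\text{on }P. \tag{9}$$

We check the upper bound first. A set that is $(\min I_{i+1}/A)$-small for $\psi$ is $\theta^2r_1$-small by (7), so it is also $(\min I_{i+1}/A)$-small for $y$. On it $|\Delta g|\le|\Delta y|$, and (8) and (9) give $|\Delta f''|\le(1+C\theta)|\Delta\psi|$.

Next consider an edge with $|\Delta\psi|\le s\in I_{i+1}$. It is $\theta^2r_1$-small, so $|\Delta y|\le s$ and $|\Delta g|^2\ge|\Delta y|^2-\delta s^2$. By (8) and (9),

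$$|\Delta f''|^2\ge|\Delta\psi|^2-(\delta+C\theta)s^2 .$$

Finally, $|f''-f|\le2\theta r$. So at the earlier scales, all of which are at least $r$, the error in (iii) grows by at most $8\theta$.

Thus $f''/(1+C\theta)$ is $(\min I_{i+1}/A)$-short and satisfies (iii) for $I_1\cup\dots\cup I_{i+1}$ with error $\delta'+C\theta$. At the end of the induction the map is bounded by $A\max I_1+2\theta\sum_i\min I_i\le2A\max I_1$. □

*Proof of Theorem 11* We may assume that $h\ge4$ and that $\varepsilon$ is small, and it suffices to obtain $1-15\varepsilon$ in the lower bound. Let $A$ be given by Proposition 9 for $\delta=\varepsilon$. With $B_0=B_0(h,\varepsilon)$ large, put

$$B_{l+1}=\exp(B_l^{1/3}),\qquad\gamma_l=2^{-l}\varepsilon,\qquad\theta_l=\frac{\gamma_l}{CB_{l+1}},$$

where $C$ is at least the constant of Lemma 13. If $B_0$ is large enough, then $B_l\ge100^lB_0$ and

$$2^{-\gamma_lB_l}\le(2^lA)^{-2}\omega(\theta_l)\quad\text{for all }l\ge0. \tag{10}$$

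Indeed, (10) asks that $2^{-l}\varepsilon B_l$ exceed a constant multiple of $l+\log A+(B_l^{1/3}+l+\log(C/\varepsilon))^2$. Having fixed $B_0$, let $k_0$ be given by Proposition 9 for $B=2^{B_0}$.

Let $L\ge1$ be least with $B_L\ge\nu$. Since $B_{l+2}\ge2^{B_l}$, we have $L=O(\log^*\nu)$. Let $Z$ be the set of integers $t$ for which $(2^{t-1},2^t]$ contains an edge length. We call a set of integers good if the corresponding set of powers of $2$ is good.

Lemma 13 needs gaps between the scales, so we create gaps in $R=\lceil L/\varepsilon\rceil$ different ways. For $0\le i<R$ and $0\le l<L$, the *gaps of level $l$* for $i$ are the intervals

$$(z+i/R)B_l+[0,\gamma_lB_l),\qquad z\in\mathbb Z .$$

Let $Z_i$ consist of the elements of $Z$ that lie in no gap for $i$. A given $t$ lies in a gap of level $l$ for at most $\gamma_lR+1$ values of $i$. So each $t\in Z$ is missing from at most $2\varepsilon R+L\le3\varepsilon R$ of the sets $Z_i$.

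Put $\delta_l=\varepsilon+\gamma_0+\dots+\gamma_{l-1}\le3\varepsilon$. We claim that a nonempty subset of $Z_i$ is $(k_0+l\ell,\delta_l,2^lA)$-good in each of the following cases:

- $l=0$ and the subset has diameter at most $B_0$;
- $1\le l\le L$ and the subset has at most $B_l$ elements.

The first case is Proposition 9. To pass from $l$ to $l+1$, split a subset with at most $B_{l+1}$ elements at the gaps of level $l$. There are at most $B_{l+1}$ blocks. Each has diameter at most $B_l$ and at most $B_l$ elements, so the claim for $l$ applies to it. By (10), Lemma 13 applies with $\theta=\theta_l$, and gives the claim for $l+1$.

In particular, every nonempty $Z_i$ is $(k_0+L\ell,3\varepsilon,2^LA)$-good.

Now enlarge $G$. Alongside each edge $uv$ add a new path from $u$ to $v$, and extend $\psi$ by spacing its vertices evenly on the segment $[\psi(u),\psi(v)]$. Use so many vertices that the new edges are shorter than $2^{\min Z}/(2^LA)$. Since $h\ge4$, the enlarged graph has no $K_h$ minor.

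Let $f_i$ be the map that the goodness of $Z_i$ provides for this graph, with $f_i=0$ if $Z_i$ is empty. By (ii) and the triangle inequality along the new paths, $|\Delta f_i|\le|\Delta\psi|$ on every original edge. If the length of the edge lies in $(2^{t-1},2^t]$ with $t\in Z_i$, then (iii) gives $|\Delta f_i|^2\ge(1-12\varepsilon)|\Delta\psi|^2$. So $f=R^{-1/2}\bigoplus_if_i$ satisfies

$$(1-3\varepsilon)(1-12\varepsilon)|\Delta\psi|^2\le|\Delta f|^2\le|\Delta\psi|^2$$

on every edge of $G$. Its dimension is $R(k_0+L\ell)=O_{h,\varepsilon}((\log^*\nu)^2)$. □

Two questions remain open.

1. Is $k_\varepsilon(G)$ bounded in terms of $h$ and $\varepsilon$ alone? We have no lower bound that grows with $n$ for fixed $h$. One factor of $\log^*n$ comes from the $\ell$ dimensions added at each level, and the other from the number of shifts.
2. How does the dimension depend on $\varepsilon$ and $h$? For planar graphs, can $K$ be taken polynomial in $1/\varepsilon$?

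## 6 Other Graphs

Theorem 11 cannot be extended to any class of graphs that has arbitrarily large clique minors. The obstruction is the one behind the construction of Jain and Tu [10]: very short edges behave like contracted edges.

**Corollary 14** *Fix $0<\varepsilon\le1/2$ and let $\mathcal G$ be a class of finite graphs.*

1. *The dimension needed in (1) for graphs of $\mathcal G$ is bounded by a function of the number of dyadic intervals containing an edge length if and only if $\mathcal G$ excludes some $K_h$ as a minor.*
2. *Suppose that $\mathcal G$ is closed under minors. The maximum of $k_\varepsilon(G)$ over its $n$-vertex graphs is $\Theta(\log n)$ if $\mathcal G$ is the class of all graphs, and $O((\log^*n)^2)$ otherwise. The implied constants depend on $\varepsilon$ and $\mathcal G$.*

*Proof* The upper bounds are Theorem 11 and the Johnson–Lindenstrauss lemma.

Suppose that $G$ has a $K_t$ minor. Send its branch sets to the $t$ vertices of a regular simplex with unit sides, and send any remaining vertices of $G$ to one of these points. Then add to the image of each vertex a vector of length $\eta$ in a new coordinate of its own. The resulting points are distinct, and there are at most two edge lengths.

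Let $f:V\to\mathbb R^k$ satisfy (1). The image of each branch set has diameter $O(n\eta)$. For small $\eta$, representatives of the branch sets therefore have images at mutual distances between $0.49$ and $1.51$. Comparing volumes gives $t\le8^k$. This proves the necessity in the first part and, with $G=K_n$, the lower bound in the second. □
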